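# Classification with Well-Conditioned Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear prediction from low rank data with missing attributes, where each observation pattern has a bounded condition number on the hidden subspace. Hazan, Livni and Mansour suggested that their kernel method needs only a bound of this kind. We show that when the bound is imposed pattern by pattern, every kernel needs exponentially large norm, even as the condition number tends to one. If the complete examples have norms in $[\rho,1]$, the optimal norm is $d^{\Theta(\log(1/\epsilon)/\rho)}$. For general algorithms, we give reductions in both directions between this problem and agnostic learning of conjunctions. The hardness direction uses private information retrieval and holds at condition number exactly one.

## 1 Introduction

Incomplete records are rarely incomplete to the same degree. One patient has had three tests and another three hundred. One viewer has rated a dozen movies and another thousands. When the complete records lie in a low dimensional subspace, even the short ones may determine everything that is missing.

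Hazan, Livni and Mansour [12], henceforth HLM, showed how to exploit such a subspace without finding it. Their kernel competes with the best linear predictor on the complete data, using $d^{O(\log(1/(\lambda\epsilon))/\lambda)}$ examples in dimension $d$. Here $\lambda$ is a lower bound on the singular values of each observation map, restricted to the subspace. If all attributes are equally informative and a fraction $p$ of them is observed, then $\lambda\le\sqrt p$. The bound therefore deteriorates on sparse records.

The condition number of the observation map does not have this defect, since a short record can see all directions of the subspace equally well. In their closing discussion, HLM state without proof that all their results persist if one bounds only the ratio of the largest eigenvalue to the smallest.

That statement has two readings. If the singular values of *all* patterns lie in one known interval of bounded ratio, it is correct (Appendix A.4). If *each* pattern has a bounded ratio, short and long records can coexist. We study this second reading. **Our main result is that under it no kernel comes close to the HLM guarantee: constant accuracy needs norm $\exp(d^{\Omega(1)})$, even at condition number $1+o(1)$.**

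The obstacle is examples of small norm, and we determine their cost up to a constant in the exponent. Other algorithms face a barrier as well. Quasi-polynomial learning at condition number one would imply learning DNF formulas in time $2^{n^{o(1)}}$. Section 2 gives the precise statements.

**Previous work.** The closest work is [12], which proves no complexity lower bounds. Chechik et al. [5] rescale predictions to account for absent features. Hardt et al. [11] prove hardness of matrix completion, which does not preclude improper prediction. Verchand et al. [19] study computational limits for Gaussian estimation with missing data. We know of no earlier lower bound for prediction under bounded conditioning.

Limits on arbitrary feature maps are known for several Boolean classes [13, 16]. Our kernel bound adapts the symmetrization behind the collision lower bound [1], and combines it with the pattern matrix and block composition methods [17, 18]. Related communication bounds for collision problems appear in [4]. Our second construction uses the private information retrieval (PIR) schemes of Chor et al. [6] and Dvir and Gopi [8], the latter in the form given in [9]. The new step turns such a scheme into exactly conditioned missing data.

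**Why not simply rescale?** At condition number one, the correct prediction is a linear function of the zero-imputed record, divided by a scalar that depends on the pattern. That scalar can be hard to see.

Suppose there are four latent features, the label is their average, and each attribute either copies a feature or is identically zero. A record shows four ones and twelve zeros. The ones may copy four different features while the zeros are null attributes, in which case the label is $1$. Alternatively, the ones may all copy the first feature while the zeros copy each other feature four times, in which case the label is $1/4$. In both cases all features are seen equally often, so the condition number is one. Our kernel bound is a quantitative version of this ambiguity.

## 2 Problem Setup and Main Result

A distribution $D$ generates a vector $x\in\mathbb R^d$, a pattern $o\subseteq[d]$ and a label $y$. The learner sees $y$ and the record $x_o$, which consists of $o$ and the entries of $x$ in $o$. For a convex $1$-Lipschitz loss $\ell$, *learning to accuracy $\epsilon$* means finding, with probability at least $2/3$, a function $f$ with

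$$\mathbb E\,\ell(f(x_o),y)\le\min_{\|w\|\le1}\mathbb E\,\ell(w\cdot x,y)+\epsilon .$$

Running time includes the time to evaluate $f$. Throughout, $d\ge2$ and $\epsilon\le1/20$.

We call $D$ *$K$-conditioned* if $x$ lies in the unit ball of a subspace on which each pattern has condition number at most $K$. It has *norm floor* $\rho$ if also $\|x\|\ge\rho$. Section 3.2 has the formal definition.

A kernel is a map $\Phi$ from records to the unit ball of a Hilbert space. It may depend on all the parameters, but not on $D$. Let $B^*(d,K,\rho,\epsilon)$ be the infimum of the $B$ for which some kernel has the following property: for every $K$-conditioned $D$ with norm floor $\rho$, and every $\|w\|\le1$, there is a $v$ with

$$\|v\|\le B,\qquad \mathbb E\,|v\cdot\Phi(x_o)-w\cdot x|\le\epsilon. \tag{1}$$

This is the property on which the HLM method rests. It lets stochastic gradient descent learn to accuracy $2\epsilon$ from $O(B^2/\epsilon^2)$ examples. It is also necessary for learning with predictors of norm $B$, as the absolute loss with $y=w\cdot x$ shows.

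### 2.1 Main Result

**Theorem 1 (Main Result).** *There is an absolute constant $C$ such that the following hold.*

1. *If $0<\rho\le1/2$, $0<\eta\le1$ and $d\ge(\ln(1/\epsilon)/(\rho\eta))^C$, then*
$$B^*(d,1+\eta,\rho,\epsilon)\ge d^{\,\Omega(\log(1/\epsilon)/\rho)}.$$
2. *For all $K\ge1$ and $0<\rho\le1$, an efficiently computable kernel gives*
$$B^*(d,K,\rho,\epsilon)\le d^{\,O(K^2\log(1/\epsilon)/\rho)}.$$

The hard distributions are noise-free and have rank $O(\log^2(1/\epsilon)/\rho^6)$. All their records have the same number of observed entries and the same observed norm. Three consequences follow.

- For each fixed $K>1$, the optimal exponent is $\Theta(\log(1/\epsilon)/\rho)$.
- Taking $\rho=\eta=d^{-1/(3C)}$, accuracy $1/20$ requires norm $\exp(d^{\Omega(1)})$ at condition number $1+d^{-\Omega(1)}$.
- If the complete examples have unit norm, the extension suggested by HLM holds after a modification of their kernel.

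### 2.2 General algorithms and agnostic learning of conjunctions

An agnostic learner for conjunctions receives examples from an arbitrary distribution on $\{0,1\}^n\times\{0,1\}$. It returns any hypothesis whose error is at most that of the best conjunction plus $\epsilon$.

**Theorem 2.**

1. *Learning $K$-conditioned distributions reduces, in time $Q=(dK/\epsilon)^{O(K^2\log(1/\epsilon))}$, to agnostic learning of conjunctions on $d$ variables to accuracy $1/Q$.*
2. *Agnostic learning of conjunctions on $n$ variables to accuracy $3\epsilon$ reduces, with $\mathrm{poly}(d)$ overhead, to learning $1$-conditioned distributions to accuracy $\epsilon$ under the absolute loss. Here*
$$\log d\le\log(n/\epsilon)\cdot\exp\big(O(\sqrt{\log n\log\log n})\big).$$

For fixed $K$, a quasi-polynomial learner for conjunctions thus gives one for $K$-conditioned data. Using the learner of [7], Part 1 gives time $2^{\tilde O(d^{1/3})}$ for fixed $K$ and $\epsilon$. The reverse reduction has the following consequences.

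**Corollary 1.**

1. *If $1$-conditioned distributions are learnable in time $\exp(\mathrm{polylog}(d/\epsilon))$, then polynomial-size DNF formulas are PAC learnable under arbitrary distributions in time $2^{n^{o(1)}}$.*
2. *A feature map whose linear predictors attain accuracy $1/20$ on all $1$-conditioned distributions has dimension $\exp((\log d)^{\omega(1)})$, even if their norm is unrestricted.*

No $2^{n^{o(1)}}$ algorithm for DNF is known; the classical bound is $2^{\tilde O(n^{1/3})}$ [15].

Even a constant norm floor does not restore polynomial time. Recall that a statistical query returns the mean of a $[-1,1]$-valued function of $(x_o,y)$, up to a tolerance $\tau$.

**Theorem 3.** *Consider $1$-conditioned distributions with norm floor $1/\sqrt2$, under the absolute loss. Let $h\ge10$, $1\le k\le h$ and $\epsilon=8^{-k}/4$. In some dimension $d=2^{\Theta(h)}$, any learner making $Q$ statistical queries of tolerance $\tau$ has*
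$$Q/\tau^2\ge(2^h-1)^k/3=d^{\,\Omega(\log(1/\epsilon))}.$$
*Moreover, any learner running in time $\mathrm{poly}(d/\epsilon)$ would distinguish a random $m$-bit parity with noise rate $1/4$ from random labels in time $2^{O(\sqrt m)}$.*

## 3 Preliminaries and Notations

### 3.1 Notations

We write $P_o$ for restriction to the coordinates in $o$, and $\tilde x$ for the zero-imputed record. For a subspace $E$ of dimension $r\ge1$, let $U\in\mathbb R^{d\times r}$ have orthonormal columns spanning $E$, and let $u_i$ be its rows. We write $x=Uz$ and

$$A_o=\sum_{i\in o}u_iu_i^\top .$$

The extreme eigenvalues of $A_o$ are $\sigma_{\min}(o)^2$ and $\sigma_{\max}(o)^2$. For $\bar w=U^\top w$ and $j\ge1$,

$$\bar w^\top A_o^jz=\sum_{i_1,\dots,i_j\in o}(\bar w\cdot u_{i_1})(u_{i_1}\cdot u_{i_2})\cdots(u_{i_{j-1}}\cdot u_{i_j})\,x_{i_j}. \tag{2}$$

The HLM embedding $\phi_\gamma(x_o)$ has a coordinate $\mathbf 1[i_1,\dots,i_j\in o]\,\tilde x_{i_j}$ for each sequence of length $1\le j\le\gamma$. Its inner products are $(\tilde x\cdot\tilde x')\sum_{j=0}^{\gamma-1}|o\cap o'|^j$.

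The *scale* $s(x_o)$ of a nonzero record is the power of two $s$ with $s/2<\|P_ox\|\le s$.

### 3.2 Model Assumptions

**Definition 1.** $D$ is *$K$-conditioned* if, for some subspace $E$, almost surely

$$x\in E,\qquad \|x\|\le1,\qquad 0<\sigma_{\max}(o)\le K\sigma_{\min}(o).$$

It has *norm floor* $\rho$ if $\|x\|\ge\rho$ almost surely.

HLM require only $\|P_ox\|\le1$. Bounding $\|x\|$ makes our lower bounds stronger, since they cannot be caused by large targets.

## 4 Learning under bounded conditioning

### 4.1 A hard family for kernels

Set

$$\kappa=\lfloor1/\rho\rfloor,\quad T=\kappa^2,\quad k=\Big\lfloor\frac\kappa4\ln\frac1{12\epsilon}\Big\rfloor,\quad r=5(k+1)^2T^2 .$$

Fix a prime $q>r$ and regard the *features* $[r]$ as nonzero elements of $\mathbb Z_q$. Take a set of *positions* $I=I_1\sqcup I_0$ with $|I_1|=rq$ and $|I_0|=Trq$.

**Definition 2.** For an integer $R\in[r/T,r]$, the distribution $\mu_R$ draws a uniform $R$-subset $J\subseteq[r]$. It then draws $f\in\mathbb Z_q^I$ with independent entries as follows.

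- For $p\in I_1$, $f_p$ is uniform on $J$.
- For $p\in I_0$, $f_p$ equals each feature outside $J$ with probability $1/(TR)$, and equals $0$ otherwise.

Given $J$, every feature occurs in $f$ with the same expected count $rq/R$. The label will be $R/r$.

**Lemma 1.** *There are weights $\psi(R)$ with $\sum_R|\psi(R)|=1$ and $\sum_R\psi(R)R/r>2\epsilon$, such that $\sum_R\psi(R)\,\mathbb E_{\mu_R}F(f)=0$ whenever $F$ depends on at most $k$ positions.*

We split $f$ between the pattern and the subspace. For $\alpha,\beta\in(\mathbb Z_q^2)^I$ define

$$g(\alpha,\beta)_p=\alpha_{p,1}\beta_{p,1}+\alpha_{p,2}+\beta_{p,2}.$$

Let $\mathbb E_R$ refer to drawing $\beta$ uniformly, $(J,f)\sim\mu_R$ independently, and $\alpha$ uniformly subject to $g(\alpha,\beta)=f$.

**Lemma 2.** *If $\|\Phi(\alpha)\|\le1$ and $\|v_\beta\|\le B$ for all $\alpha,\beta$, then*
$$\Big|\sum_R\psi(R)\,\mathbb E_R[v_\beta\cdot\Phi(\alpha)]\Big|\le Bq^{-(k+1)/2}.$$

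### 4.2 Exactly conditioned data from private information retrieval

In the family above, the distribution of records depends on the subspace. A reduction must produce records without knowing the subspace. We therefore build records that are exactly conditioned for all candidate subspaces at once.

**Definition 3.** An *$N$-collision code* for $\mathcal B\subseteq\{0,1\}^n$ consists of finite sets $\mathcal W,Y$, maps $H_1,\dots,H_n:\mathcal W\to Y$, and sets $W(b)\subseteq\mathcal W$ of size $|Y|$ for $b\in\mathcal B$. We require that every nonempty fiber of $H_j$ restricted to $W(b)$ has size $N^{b_j}$.

**Lemma 3.** *An $N$-collision code gives an explicit record for each $b\in\mathcal B$, in dimension $d\le4n^2|\mathcal W|$, with the following property. For every nonempty $S\subseteq[n]$, there are a subspace $E_S$ and a unit vector $w_S$ such that each record's pattern has condition number exactly one on $E_S$, and the record has a completion $x\in E_S$ with*
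$$w_S\cdot x=\|x\|^2=\frac{|S|}{|S|+(N-1)\sum_{j\in S}b_j}. \tag{3}$$

**Definition 4.** An *additive scheme* for $\mathcal B$ assigns a function $F_b:P\to\Sigma$ to each $b\in\mathcal B$. For each $j$, it has a permutation $\pi_j$ of $P$ and maps $g_j,g'_j:P\times\Sigma\to\mathbb F_2$ such that
$$g_j(p,F_b(p))+g_j'(p,F_b(\pi_jp))=b_j\qquad\text{for all }b,p.$$
Its *size* is $|P||\Sigma|$.

This is a two-server PIR protocol: the queries are a uniform $p$ and $\pi_jp$, and each server answers with $F_b$.

**Lemma 4.** *An additive scheme of size $Z$ gives a $2^t$-collision code with $|\mathcal W|=(2Z)^t$, for every $t\ge1$.*

### 4.3 Approximating the target by conjunctions

An *atom* is a function $\pm\mathbf 1[s(x_o)=s]\,(\tilde x_i/s)\,g(o)$, where $s$ is a power of two and $g$ is a conjunction in the $d$ bits of $o$. Atoms take values in $[-1,1]$ and vanish on zero records.

**Lemma 5.** *Let $D$ be $K$-conditioned and $\|w\|\le1$. Some nonnegative combination $f^*$ of atoms, of total weight at most $B=(dK/\epsilon)^{O(K^2\log(1/\epsilon))}$, satisfies $|f^*(x_o)-w\cdot x|\le2\epsilon$ almost surely. It uses $O(d\log(dK/\epsilon))$ scales.*

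## 5 Discussion and future work

A bounded condition number reduces prediction with missing data to estimating one scalar per pattern. We have shown that this scalar can be exponentially expensive for kernels, and that it can encode an arbitrary conjunction.

Three gaps remain. The exponential bound needs $K>1$; at $K=1$ we prove only the super-quasi-polynomial bound of Corollary 1. We have not determined the optimal dependence on $K$. Finally, the two reductions in Theorem 2 differ by the cost of PIR.

Explicit additive schemes of quasi-polynomial size would close the last gap, making quasi-polynomial learnability of the two problems equivalent. A recent preprint [20] gives two-server PIR with communication $2^{O((\log\log n)^2)}$. An additive scheme with that communication would improve the DNF bound in Corollary 1 to $\exp((\log n)^{O(\log\log n)})$. Our proofs do not rely on it.

## A Proofs of theorems and lemmas from main text

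### A.1 Technical Claims

**Claim 1.** *Let $0<\mu\le1/2$ and $\gamma=\lceil\ln(2/\epsilon)/(2\mu)\rceil$. There is a polynomial $G(t)=\sum_{j=1}^\gamma c_jt^j$ with $|1-G|\le\epsilon$ on $[\mu^2,1]$ and $\sum_j|c_j|\le9^\gamma$.*

*Proof.* This is the standard Chebyshev iteration. With $\mathsf T_\gamma$ the Chebyshev polynomial, put
$$1-G(t)=\mathsf T_\gamma\Big(\frac{1+\mu^2-2t}{1-\mu^2}\Big)\Big/\mathsf T_\gamma\Big(\frac{1+\mu^2}{1-\mu^2}\Big).$$
On $[\mu^2,1]$ the numerator has modulus at most one. The denominator is at least $\frac12\big(\frac{1+\mu}{1-\mu}\big)^\gamma\ge1/\epsilon$. All roots of $1-G$ are positive, so its coefficients alternate in sign. Hence $\sum_j|c_j|\le1-G(-1)\le\mathsf T_\gamma(13/3)\le9^\gamma$. ∎

**Claim 2.** *A $K$-conditioned example of scale $s$ satisfies*
$$\sigma_{\min}(o)\ge\frac s{2K},\qquad \max_{i\in o}\|u_i\|\le\sigma_{\max}(o)\le\frac{Ks}{\|x\|}.$$
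*The scales of examples with $\|x\|\ge\rho$ lie in a set $\mathcal S_\rho$ of size at most $d(2+\log_2(K\sqrt d/\rho))$.*

*Proof.* We have $\sigma_{\max}\ge\|P_ox\|>s/2$ and $\sigma_{\min}\|x\|\le s$. Put $\nu=\max_{i\in o}\|u_i\|$, so that $\nu\le\sigma_{\max}\le\sqrt d\,\nu$. Together with $\sigma_{\max}\le K\sigma_{\min}$, these give the displayed bounds. If $\|x\|\ge\rho$, they also give $\rho\nu/K\le s\le2\sqrt d\,\nu$. Finally, $\nu$ takes at most $d$ values. ∎

**Claim 3** ([8, 9])**.** *The set $\{0,1\}^n$ has an explicit additive scheme of size $2^{O(h)}$, where $h=\exp(O(\sqrt{\log n\log\log n}))$.*

*Proof.* We check that the known scheme has the required form. Grolmusz's theorem [10], as stated in [9, Theorem 3.3], gives explicit vectors $a_i,a_i'\in\mathbb Z_6^h$ for $i\in[n]$. The products $c_{ij}=a_i\cdot a_j'$ are $0$ for $i=j$ and lie in $\{1,3,4\}$ otherwise.

Let $\zeta\in\mathbb F_4$ have order three. Put $P=\mathbb Z_3^h$, $\pi_jp=p+a_j'$ and
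$$F_b(p)=\sum_ib_i\,\zeta^{a_i\cdot p}\,(1,\ a_i\bmod 2)\in\mathbb F_4^{h+1}.$$
Then
$$\big(\zeta F_b(p)+F_b(\pi_jp)\big)\cdot(1,\ a'_j\bmod2)=\sum_ib_i\,\zeta^{a_i\cdot p}(\zeta+\zeta^{c_{ij}})(1+c_{ij}).$$
The last factor vanishes for $c_{ij}\in\{1,3\}$, and the preceding one vanishes for $c_{ij}=4$. The sum is therefore $b_j\zeta^{a_j\cdot p}(\zeta+1)$. Divide by $\zeta^{a_j\cdot p}(\zeta+1)$ and apply an $\mathbb F_2$-linear map $\mathbb F_4\to\mathbb F_2$ that fixes $1$. The two terms on the left become $g_j$ and $g'_j$. ∎

### A.2 Proof of Lemma 1

We first show that the probability of any assignment to at most $k$ positions is a polynomial in $1/R$ of degree at most $k$. An assignment with nonzero probability for some $R$ has the following form:

- $k_1$ positions of $I_1$ receive $t_1\le k_1$ distinct features;
- $k_2$ positions of $I_0$ receive $t_2\le k_2$ other distinct features;
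- $k_3$ positions of $I_0$ receive $0$.

With $(a)_t$ the falling factorial, its probability is
$$\frac{1}{(r)_{t_1+t_2}}\cdot\frac{(R)_{t_1}}{R^{k_1}}\cdot\frac{(r-R)_{t_2}}{(TR)^{k_2}}\cdot\Big(1-\frac{r-R}{TR}\Big)^{k_3}.$$
This is a polynomial in $1/R$ of degree at most $k_1+k_2+k_3$.

Put $t=r/R\in[1,T]$. By linear programming duality, it now suffices to show that every polynomial $p$ of degree at most $k$ misses $1/t$ by at least $9\epsilon/4$ somewhere on the grid $\{r/R\}$.

Let $e(t)=p(t)-1/t$, and let $\|\cdot\|$ be the maximum norm on $[1,T]$. Chebyshev's formula for the best approximation of $1/t$ [2] gives
$$\|e\|\ge\frac{T-1}{2T}\Big(\frac{\sqrt T-1}{\sqrt T+1}\Big)^k\ge\frac38\exp(-4k/\kappa)\ge\frac92\epsilon .$$
The polynomial $te(t)$ has degree at most $k+1$, so Markov's inequality gives
$$\|(te)'\|\le\frac{2(k+1)^2}{T-1}\,T\|e\|\le4(k+1)^2\|e\|.$$
Since $e'=((te)'-e)/t$, we get $\|e'\|\le5(k+1)^2\|e\|$. The grid contains $1$ and $T$, and its gaps are at most $T^2/r=1/(5(k+1)^2)$. Hence $|e|\ge\|e\|/2$ at the grid point nearest to a maximizer. ∎

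### A.3 Proof of Lemma 2

Write $\mathrm e(a)=\exp(2\pi ia/q)$. Under $\mathbb E_R$, the density of $(\alpha,\beta)$ relative to the uniform distribution is $q^{|I|}\Pr_{\mu_R}[f=g(\alpha,\beta)]$. By Fourier inversion, the $\psi$-weighted sum of these densities is
$$M(\alpha,\beta)=\sum_{\xi\in\mathbb Z_q^I}c_\xi\,\mathrm e(\xi\cdot g(\alpha,\beta)),\qquad c_\xi=\sum_R\psi(R)\,\mathbb E_{\mu_R}\mathrm e(-\xi\cdot f).$$
We have $|c_\xi|\le1$. By Lemma 1, $c_\xi=0$ unless $\xi$ has more than $k$ nonzero entries.

View $\mathrm e(\xi\cdot g)$ as an integral operator between $L^2$ spaces with uniform probability measures. It is a tensor product over positions. A factor with $\xi_p=0$ has norm one. A factor with $\xi_p\ne0$ is the tensor product of two operators: $\mathrm e(\xi_p\alpha_{p,2})\mathrm e(\xi_p\beta_{p,2})$, of norm one, and the Fourier operator $\mathrm e(\xi_p\alpha_{p,1}\beta_{p,1})$, of norm $q^{-1/2}$.

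Distinct $\xi$ give distinct characters of the variables $\alpha_{p,2}$, and likewise of the variables $\beta_{p,2}$. The corresponding operators therefore have orthogonal row spaces and orthogonal column spaces. So $\|M\|\le q^{-(k+1)/2}$. Apply this bound to each Hilbert space coordinate, and sum using Cauchy–Schwarz. ∎

### A.4 Proof of Theorem 1

**Lower bound.** Choose a prime $q\in[d^{1/4}/2,d^{1/4}]$. Let $X=\ln(1/\epsilon)/(\rho\eta)$, so $X>5$. We have $k+1\le X$, $T\le X^2$, $r\le5X^6$ and $1/\epsilon\le12\exp(2(k+1))$. For a sufficiently large $C$, the assumption $d\ge X^C$ therefore gives
$$q\ge(T+1)r,\qquad \delta:=2r\exp(-\eta^2q/27)\le q^{-(k+1)/2},\qquad q^{(k+1)/4}\ge3/\epsilon. \tag{4}$$

*The subspaces.* Index attributes by $(p,a)\in I\times\mathbb Z_q^2$. There are $(T+1)rq^3\le d$ of them, and we pad with zero attributes. Given $\beta$, let $j=a_1\beta_{p,1}+a_2+\beta_{p,2}$. Row $(p,a)$ of $U_\beta$ is $(|I|q)^{-1/2}$ times the $j$th basis vector if $j\in[r]$, and is zero otherwise. Each feature occurs in exactly $|I|q$ rows, so the columns are orthonormal.

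*The examples.* Given $(J,f)$ and $\alpha$ with $g(\alpha,\beta)=f$, put
$$x=U_\beta\mathbf 1_J/\sqrt r,\qquad o=\{(p,\alpha_p):p\in I\},\qquad w_\beta=U_\beta\mathbf 1/\sqrt r.$$
Then $\|w_\beta\|=1$ and $w_\beta\cdot x=\|x\|^2=R/r\in[\rho^2,1]$. The observed entries equal $(r|I|q)^{-1/2}$ on $I_1$ and zero on $I_0$. Thus the record depends on $\alpha$ alone.

The matrix $A_o$ is diagonal, with entries proportional to the counts of the features in $f$. Given $J$, each count is binomial with mean $rq/R\ge q$. Call $(J,f)$ *balanced* if every count is within a factor $1\pm\eta/3$ of this mean. By the Chernoff bound, this fails with probability at most $\delta$. A balanced pair has condition number at most $\sqrt{(1+\eta/3)/(1-\eta/3)}\le1+\eta$.

Let $D_\beta$ draw $R$ with probability $|\psi(R)|$, then $(J,f)$ from $\mu_R$ conditioned on being balanced, and then $\alpha$ uniformly subject to $g(\alpha,\beta)=f$. This distribution is $(1+\eta)$-conditioned with norm floor $\rho$.

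*The error.* Fix any kernel and any vectors $v_\beta$ of norm at most $B=q^{(k+1)/4}$. Let $h_R=\mathbb E_R[v_\beta\cdot\Phi(\alpha)]$, and let $h'_R$ be the same expectation conditioned on balance. Then $|h_R-h'_R|\le2B\delta$. By Lemmas 1 and 2 and (4),
$$\mathbb E_\beta\,\mathbb E_{D_\beta}|v_\beta\cdot\Phi(x_o)-w_\beta\cdot x|\ \ge\ \sum_R\psi(R)\Big(\frac Rr-h'_R\Big)\ >\ 2\epsilon-3Bq^{-(k+1)/2}\ \ge\ \epsilon .$$
So for some $\beta$, no vector satisfies (1). Since $k+1=\Omega(\log(1/\epsilon)/\rho)$, Part 1 follows.

**Upper bound.** Apply Claim 1 with $\mu=\rho/(2K^2)$. For a record of scale $s$, put $\Lambda_s=Ks/\rho$ and
$$\Phi(x_o)=d^{-\gamma/2}\Lambda_s^{-1}\;\mathbf e_s\otimes\phi_\gamma(x_o),$$
where the vectors $\mathbf e_s$ are orthonormal. Then $\|\Phi\|\le1$. The kernel is zero across scales, and is a multiple of the HLM kernel within each scale.

By Claim 2, the spectrum of $A_o/\Lambda_s^2$ lies in $[\mu^2,1]$. Hence $\bar w^\top G(A_o/\Lambda_s^2)z$ is within $\epsilon$ of $w\cdot x$. Expand it by (2). Only attributes with $\|u_i\|\le\Lambda_s$ are observed at scale $s$, so we may discard sequences containing any other attribute. Each remaining coordinate of $\phi_\gamma/\Lambda_s$ of length $j$ has a coefficient of modulus at most $|c_j|$.

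Collecting these coefficients over $s\in\mathcal S_\rho$ gives a vector $v$ satisfying (1), with $\|v\|\le|\mathcal S_\rho|^{1/2}(9d)^\gamma=d^{O(\gamma)}$. ∎

If all patterns have their singular values in one known interval $[\Lambda/K,\Lambda]$, the same argument applies with this single $\Lambda$ and $\mu=1/(2K)$. It gives norm $d^{O(K\log(1/\epsilon))}$ without a norm floor. This proves the first reading of the HLM statement.

### A.5 Proof of Lemma 3

Let $k=|S|$. We define three types of attributes as linear forms in $\zeta\in\mathbb R^{S\times Y}$. The indices range over $\omega\in\mathcal W$, $c\in Y$, $i,j\in[n]$ and $e,e'\in\{0,1\}$.

| Type | Index | Form | Observed when |
|---|---|---|---|
| A | $\omega$ | $\sum_{j\in S}\zeta_{j,H_j\omega}$ | $\omega\in W(b)$ |
| B | $(\omega,i,j,e,e')$, $i<j$ | $N^{(e'-e)/2}\zeta_{i,H_i\omega}-N^{(e-e')/2}\zeta_{j,H_j\omega}$ | $\omega\in W(b)$, $e=b_i$, $e'=b_j$ |
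| C | $(c,i,j,e)$ | $N^{e/2}\zeta_{i,c}$ | $c\notin H_i(W(b))$, $e=b_j$ |

Forms of types B and C are replaced by zero unless $i,j\in S$. Neither the index set nor the pattern depends on $S$.

*Conditioning.* Put $m_j=N^{b_j}$ and $m=\sum_{j\in S}m_j$. Fix $\omega\in W(b)$ and write $t_j=\zeta_{j,H_j\omega}$. By Lagrange's identity, the observed forms of types A and B at $\omega$ have sum of squares
$$\Big(\sum_jt_j\Big)^2+\sum_{i<j}\Big(\sqrt{\tfrac{m_j}{m_i}}\,t_i-\sqrt{\tfrac{m_i}{m_j}}\,t_j\Big)^2=m\sum_i\frac{t_i^2}{m_i},$$
with all indices in $S$. Each $c\in H_i(W(b))$ has exactly $m_i$ preimages in $W(b)$. Summing over $\omega$ therefore gives $m\sum_i\sum_{c\in H_i(W(b))}\zeta_{i,c}^2$. Type C contributes $m\,\zeta_{i,c}^2$ for each remaining pair $(i,c)$. The total is exactly $m\|\zeta\|^2$.

Let $L$ be the matrix of all the forms, divided by $\sqrt k$. Its rows have squared norm at most $2N$. Add $n|Y|$ attributes that are never observed, which brings the total to $d\le4n^2|\mathcal W|$. With $M=2Nd$, we have $L^\top L\preceq M\,\mathrm{Id}$. Define
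$$U=M^{-1/2}\begin{pmatrix}L\\ (M\,\mathrm{Id}-L^\top L)^{1/2}\\ 0\end{pmatrix},$$
and let $E_S$ be its range. The columns of $U$ are orthonormal, and $A_o=\frac m{kM}\mathrm{Id}$.

*The record.* Let $z_{i,c}=\frac{m_i}{m}\sqrt{k/|Y|}$ for $c\in H_i(W(b))$, and $z_{i,c}=0$ otherwise. Put $x=Uz$. The observed entries of type A equal $(M|Y|)^{-1/2}$, and those of types B and C vanish. So the record does not depend on $S$.

Finally, take $w_S=U\mathbf 1/\sqrt{k|Y|}$. Since $|H_i(W(b))|=|Y|/m_i$, both $w_S\cdot x$ and $\|x\|^2$ equal $k/m$, which is (3). ∎

### A.6 Proof of Lemma 4

Take $\mathcal W=\{1,2\}\times P\times\Sigma$, $Y=P\times\mathbb F_2$ and $W(b)=\{(e,p,F_b(p)):e\in\{1,2\},\,p\in P\}$. Define
$$H_j(1,p,a)=(p,\ g_j(p,a)),\qquad H_j(2,\pi_jp,a)=(p,\ g'_j(p,a)+1).$$
Exactly two points of $W(b)$ map into $\{p\}\times\mathbb F_2$. The last coordinates of their images sum to $b_j+1$, so they collide exactly when $b_j=1$. This is a $2$-collision code. Its $t$th Cartesian power is a $2^t$-collision code. ∎

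### A.7 Proof of Lemma 5

We define $f^*$ separately on each scale $s\in\mathcal S_\epsilon$. On the other scales $\|x\|<\epsilon$, and we set $f^*=0$.

Let $H=\{i:\|u_i\|>Ks/\epsilon\}$. If $o$ meets $H$, then $\|x\|<\epsilon$ by Claim 2. We include the factor $\mathbf 1[o\cap H=\emptyset]$ in every atom, so it remains to treat patterns that avoid $H$.

Put $\bar a=\frac1r\sum_{i\in o}\|u_i\|^2$, the mean eigenvalue of $A_o$, and $t=4K^2\bar a/s^2$. Claim 2 gives $t\ge1$. The spectrum of $A_o/(K^2\bar a)=4A_o/(s^2t)$ lies in $[K^{-4},1]$. By Claim 1 with $\mu=1/(2K^2)$, the target $w\cdot x$ is within $\epsilon$ of
$$\sum_{j=1}^\gamma c_j\,t^{-j}\,\bar w^\top(4A_o/s^2)^jz, \tag{5}$$
whose $j$th term has modulus at most $|c_j|$.

Next write
$$t^{-j}=\int_0^\infty\frac{\theta^{j-1}}{(j-1)!}\,e^{-\theta t}\,d\theta ,$$
and truncate at $\Theta=2\ln(18^\gamma/\epsilon)$. The discarded part is at most $e^{-\Theta t/2}(2/t)^j\le\epsilon9^{-\gamma}t^{-j}$. So truncation changes (5) by at most $\epsilon$.

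Let a random set $S$ contain each $i$ independently with probability $1-\exp(-4K^2\theta\|u_i\|^2/(rs^2))$. Then
$$e^{-\theta t}=\Pr[S\cap o=\emptyset].$$
The truncated integral is thus a nonnegative combination of conjunctions, of total weight $\Theta^j/j!\le e^\Theta$.

By (2), the remaining factor $\bar w^\top(4A_o/s^2)^jz$ is a combination of at most $d^j$ terms $\mathbf 1[i_1,\dots,i_j\in o]\,\tilde x_{i_j}/s$. Their indices avoid $H$, so their coefficients have modulus at most $(2K/\epsilon)^{2j}$. Products of conjunctions are conjunctions. We obtain a combination of atoms of total weight at most $|\mathcal S_\epsilon|\,e^\Theta(36dK^2/\epsilon^2)^\gamma$. ∎

### A.8 Proof of Theorem 2

**Part 1.** Apply Lemma 5 to an optimal $w$. List the scales seen in $O(d\log(dK/\epsilon)/\epsilon)$ examples. Among $n_0$ given scales, those unseen after $m$ draws have expected total mass at most $n_0/m$. So with probability $0.9$, the unlisted scales of $f^*$ have mass at most $\epsilon$. After deleting their atoms, $\mathbb E|f^*-w\cdot x|\le3\epsilon$.

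Let $\tilde\ell$ be $\ell$ averaged over shifts of the prediction in $[-\epsilon,\epsilon]$. It is convex and within $\epsilon$ of $\ell$. Its derivative is bounded by one and is $(1/\epsilon)$-Lipschitz. We run the Frank–Wolfe method on the expected smoothed loss, starting at $f=0$ and using fresh examples in each round.

Write $\tilde\ell'=\tilde\ell'(f(x_o),y)$. For each listed $s$, each $i$ and each sign, put
$$\nu=\mp\,\tilde\ell'\cdot\mathbf 1[s(x_o)=s]\,\tilde x_i/s\in[-1,1].$$
Give the conjunction learner the input $o$, with a label that is $1$ with probability $(1+\nu)/2$. The error of a Boolean hypothesis $g$ is a constant minus $\mathbb E[\nu g(o)]$.

Run each such call to accuracy $\epsilon/(3B)$, and form the candidates $\pm\mathbf 1[s(x_o)=s](\tilde x_i/s)g(o)$. Comparing them on fresh examples yields a function $a$ with $|a|\le1$ and
$$\mathbb E[\tilde\ell'\,Ba]\le\mathbb E[\tilde\ell' f^*]+\epsilon,$$
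because $f^*/B$ is in the convex hull of the atoms. Repetition and validation make the total failure probability of these steps at most $0.1$.

Update $f\leftarrow(1-\beta)f+\beta Ba$ with $\beta=\epsilon^2/B^2$. This keeps $|f|\le B$. By convexity and smoothness, the excess smoothed loss $\Delta$ over $f^*$ obeys
$$\Delta_{\rm new}\le(1-\beta)\Delta+\beta\epsilon+2\beta^2B^2/\epsilon=(1-\beta)\Delta+3\beta\epsilon .$$
Initially $\Delta\le B$, so $\Delta\le4\epsilon$ after $\lceil\beta^{-1}\ln(B/\epsilon)\rceil$ rounds. The excess of the original loss over $w$ is then at most $9\epsilon$. Rescale $\epsilon$.

**Part 2.** Append to each input its negated bits and a constant zero, obtaining $b\in\{0,1\}^{n'}$ with $n'=2n+1$. Every conjunction becomes $\mathbf 1[b_S=0]$ for a nonempty $S$.

Let $N$ be the least power of two with $N\ge n'/\epsilon$. Claim 3 and Lemmas 4 and 3 turn $b$ into a record of the stated dimension. By (3),
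$$\big|w_S\cdot x-\mathbf 1[b_S=0]\big|\le n'/N\le\epsilon. \tag{6}$$

Feed these records, with their original labels, to the missing data learner. The records do not depend on $S$. They are therefore observations of the $1$-conditioned distribution defined by the best conjunction.

Clip the learner's output $f$ to $[0,1]$. By (6), $\mathbb E|f-y|$ exceeds the best conjunction's error by at most $2\epsilon$. Thresholding $f$ at a uniform level has expected error $\mathbb E|f-y|$. Choosing a threshold on a fresh sample costs at most another $\epsilon$. ∎

### A.9 Proof of Corollary 1

For Part 1, Theorem 2 gives an agnostic conjunction learner with inverse polynomial accuracy and running time $2^{n^{o(1)}}$. We then use the reduction of [14]. If an $m$-term DNF is true with probability $p$, its best term has error at most $p(1-1/m)$, and the empty conjunction has error $1-p$. One of these is at most $\frac12-\frac1{4m}$. This gives a weak learner, and boosting has polynomial overhead.

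For Part 2, use the records of (6) with $\epsilon=1/20$. Fix $S$ and label each record by $w_S\cdot x$. Under every distribution on $b$, some linear predictor has absolute loss at most $1/20$. By linear programming duality, a single predictor achieves this for all $b$. So the features approximate every conjunction pointwise to within $1/10$.

Together with the constant function, they then approximate every disjunction. Any space of functions that approximates all disjunctions on $n$ bits pointwise to within $1/3$ has dimension $2^{\Omega(\sqrt n)}$ [16]. The bound on $\log d$ in Theorem 2 allows $n=(\log d)^{\omega(1)}$. ∎

### A.10 Proof of Theorem 3

For $X\in\mathbb F_2^{k\times h}$, define $n=k2^h$ bits $b_{(i,u)}=(Xu)_i$, where $u\in\mathbb F_2^h$. As in [6], the function $F(p)=Xp$ is an additive scheme, because $(Xp)_i+(X(p+u))_i=b_{(i,u)}$. Lemmas 4 and 3 with $N=2$ give records in dimension $2^{\Theta(h)}$. By (3), $\|x\|^2\ge1/2$.

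Let $X$ be uniform. A *secret* is a tuple of nonzero vectors $u^1,\dots,u^k$. It defines $S=\{(i,u^i):i\in[k]\}$ and the parity $\chi(X)=(-1)^{\sum_{j\in S}b_j}$. The bits in $S$ are independent and uniform, so
$$\mathbb E[(w_S\cdot x)\chi]=2^{-k}\sum_{j=0}^k\binom kj\frac{(-1)^jk}{k+j}=2^{-k}k\int_0^1t^{k-1}(1-t)^k\,dt=\frac{2^{-k}}{\binom{2k}k}\ge8^{-k}.$$
With labels $y=(1+\chi)/2$, a predictor $f$ with values in $[0,1]$ has absolute loss $\frac12-\mathbb E[f\chi]$. After clipping, a successful learner's output therefore has $\mathbb E[f\chi]\ge8^{-k}/2$.

We finish with the argument of [3]. Write a query as $\varphi_0(X)+(2y-1)\varphi_1(X)$, and consider the run in which every query is answered by $\mathbb E\varphi_0$. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ secrets, and the output succeeds for at most $4\cdot64^k$ secrets. Averaging over the learner's coins gives
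$$Q/\tau^2+4\cdot64^k\ge\tfrac23(2^h-1)^k.$$
For $h\ge10$, this implies the stated bound.

For the last assertion take $k=h$, so that $X$ has $m=h^2$ bits. A uniformly random parity corresponds to a secret with probability at least $1-h2^{-h}$. With noise rate $1/4$, the loss is $\frac12-\frac12\mathbb E[f\chi]$, so the learner reaches loss at most $\frac12-8^{-h}/4$. With random labels, every $[0,1]$-valued predictor has loss $\frac12$. Running the learner and testing it on $2^{O(h)}$ fresh examples distinguishes the two cases. ∎
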